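# A Short Convergence Proof for Linear Bregman ADMM under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

Chao, Deng, and Jian proved that a bounded sequence generated by their linear Bregman ADMM has finite length and converges to a critical point. They assume Lipschitz gradients for the coupling term and the Bregman kernels, sufficiently strongly convex kernels, a range condition, a large penalty parameter, and the Kurdyka–Łojasiewicz (KL) property of a potential function at the cluster points. We give a short, self-contained proof of this theorem with the same parameter bounds. The main device is to evaluate the desingularizing function at the tails of the series of squared step lengths, rather than at the values of a potential. Two estimates and a telescoping sum then suffice. Under the same assumptions on the data and parameters, the proof covers any number of blocks and needs only one cluster point at which the augmented Lagrangian has the KL property.

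## 1. Introduction

This paper concerns the linearly constrained problem

$$
\min\ \sum_{i=1}^{p} f_i(x_i)+g(x_1,\dots,x_p,y)\qquad\text{s.t.}\quad \sum_{i=1}^{p}A_ix_i+By=b. \tag{1}
$$

Here each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ is differentiable, $A_i\in\mathbb R^{m\times n_i}$, $B\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$. Neither the $f_i$ nor $g$ need be convex.

Chao et al. [1] introduced a linearized Bregman version of the alternating direction method of multipliers (LBADMM) for (1). Their main result [1, Theorem 2], proved for $p=2$, gives finite length and convergence of bounded iterates under Assumption 1 below and a KL hypothesis.

Their proof follows an established pattern. Wang et al. [2, 3] analyzed Bregman ADMM by bounding the multiplier step by primal steps and adding a memory variable to the augmented Lagrangian, which yields a decreasing potential. Gonçalves et al. [4] obtained complexity bounds under the range condition used here. Boţ and Nguyen [5] treated proximal ADMM through a regularized augmented Lagrangian and a multistep recursion. Recently, Liu et al. [6] analyzed a Bregman ADMM for fractional programs, again assuming the KL property of a potential on the whole cluster set. For a different model, Lin et al. [7] require only a KL exponent for the objective at one primal cluster point, together with prox-regularity and subtransversality.

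The underlying KL argument is due to Attouch et al. [8], who work near one cluster point, and Bolte et al. [9], who make the KL inequality uniform on the cluster set. The shortest version we know is that of Lewis and Tian [10, Theorems 5.4 and 6.5]. All three require a function that decreases along the iterates. To use them for LBADMM, one passes to the potential, estimates its subgradients, reconciles that estimate with the decrease, and proves that its values converge to its value at a cluster point.

We avoid this preparation. The proof differs from the earlier ones in three respects.

1. The decreasing quantity is the tail $\sum_{j\ge k}s_j^2$, where $s_j$ is the length of the $j$th primal–dual step. Its decrement is exactly $s_k^2$, so no recursion between successive step lengths arises.
2. The KL inequality is applied to the augmented Lagrangian itself, whose values need not decrease. One quadratic lower bound supplies the subgradient, the upper bound on the value required by the KL inequality, and the criticality of the limit.
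3. There is no analysis of the cluster set, no uniformized KL property, and no proof that function values converge. No abstract convergence theorem is invoked.

Several ingredients are borrowed. Estimates (9) and (10) are those of [1], following [2–4], and we prove them again. Deducing integrability from a bound on the tails of a square integral is a known method for evolution equations; see Feireisl and Simondon [11] for power-type bounds. Our tail argument is a discrete counterpart for general concave desingularizing functions. Josz et al. [12] use a desingularizing function with derivative at least $t^{-1/2}$ to absorb a quadratic memory term. The confinement of the iterates to a ball is as in [8].

Section 2 fixes the notation. Section 3 states the algorithm and gives the whole proof, and Section 4 concludes.

## 2. Preliminaries

All norms are Euclidean, and $d(0,S)=\inf_{v\in S}\|v\|$. We write $x=(x_1,\dots,x_p)$, $u=(x,y)$, $w=(u,\lambda)$, and $r(u)=\sum_iA_ix_i+By-b$. For $\beta>0$, the augmented Lagrangian of (1) is

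$$
L_\beta(w)=\sum_i f_i(x_i)+g(u)+Q(w),\qquad Q(w)=-\langle\lambda,r(u)\rangle+\frac\beta2\|r(u)\|^2. \tag{2}
$$

It is lower semicontinuous. Since $Q$ is a quadratic polynomial, $\nabla Q$ is Lipschitz. The Bregman distance of a differentiable convex function $h$ is $D_h(z',z)=h(z')-h(z)-\langle\nabla h(z),z'-z\rangle$.

**Definition 1** (see [13]). Let $F$ be finite at $z$. A vector $v$ belongs to the Fréchet subdifferential $\hat\partial F(z)$ if $F(z')\ge F(z)+\langle v,z'-z\rangle+o(\|z'-z\|)$. The limiting subdifferential $\partial F(z)\supseteq\hat\partial F(z)$ consists of all limits of vectors $v^j\in\hat\partial F(z^j)$ with $z^j\to z$ and $F(z^j)\to F(z)$.

**Definition 2** (see [1]). A point $w^*$ is a *critical point* of the Lagrangian of (1) if

$$
r(u^*)=0,\qquad B^T\lambda^*=\nabla_yg(u^*),\qquad A_i^T\lambda^*-\nabla_{x_i}g(u^*)\in\partial f_i(x_i^*)\quad(1\le i\le p). \tag{3}
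$$

**Definition 3** (see [8]). Let $F$ be proper, lower semicontinuous, and finite at $z^*$. It has the *KL property* at $z^*$ if there are $\eta>0$, a neighborhood $U$ of $z^*$, and a continuous concave function $\chi:[0,\eta)\to[0,\infty)$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$
\chi'\big(F(z)-F(z^*)\big)\,d(0,\partial F(z))\ge1\quad\text{whenever } z\in U \text{ and } 0<F(z)-F(z^*)<\eta. \tag{4}
$$

The only results we quote are the following textbook facts.

**Lemma 1.**

(i) *If $\nabla h$ is $l$-Lipschitz, then $|h(z')-h(z)-\langle\nabla h(z),z'-z\rangle|\le\frac l2\|z'-z\|^2$.*

(ii) *If $h$ is differentiable and strongly convex with modulus $\delta$, then $D_h(z',z)\ge\frac\delta2\|z'-z\|^2$.*

(iii) *Let $B\neq0$, and let $\mu>0$ be such that $\mu^{-2}$ is the smallest positive eigenvalue of $B^TB$. Then $\|z\|\le\mu\|B^Tz\|$ for all $z\in\operatorname{Im}B$.*

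For (i) and (ii), see [14]. For (iii), expand $z$ in the left singular vectors of $B$.

## 3. Algorithm and Convergence

**Algorithm 1** (LBADMM [1]). Choose $w^0$, $\beta>0$, and differentiable convex kernels $\varphi_1,\dots,\varphi_p,\phi$. For $k\ge1$, compute in order

$$
\begin{cases}
x_i^k\in\arg\min_{x_i}\{f_i(x_i)+h_i^k(x_i)\},\qquad i=1,\dots,p,\\[2pt]
y^k\in\arg\min_y\{g(x^k,y)+Q(x^k,y,\lambda^{k-1})+D_\phi(y,y^{k-1})\},\\[2pt]
\lambda^k=\lambda^{k-1}-\beta r(u^k),
\end{cases} \tag{5}
$$

where

$$
h_i^k(x_i)=\langle\nabla_{x_i}g(u^{k-1}),x_i-x_i^{k-1}\rangle+Q(x_{<i}^k,x_i,x_{>i}^{k-1},y^{k-1},\lambda^{k-1})+D_{\varphi_i}(x_i,x_i^{k-1}). \tag{6}
$$

For $p=2$ this is scheme (13) of [1], because $Q$ and $\frac\beta2\|r-\lambda/\beta\|^2$ differ by a function of $\lambda$ alone. As in [1], we consider a sequence generated by the algorithm, so the minimizers are taken to exist. Since each $f_i$ is proper, $L_\beta(w^k)$ is finite for $k\ge1$.

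**Assumption 1** (see [1]).

(i) $\nabla g$ is $l_g$-Lipschitz.

(ii) $B\ne0$, $b\in\operatorname{Im}B$, and $\operatorname{Im}A_i\subseteq\operatorname{Im}B$ for every $i$.

(iii) $\nabla\varphi_i$ and $\nabla\phi$ are Lipschitz with constants $l_{\varphi_i}$ and $l_\phi$.

(iv) $\varphi_i$ and $\phi$ are strongly convex with moduli $\delta_i>l_g$ and $\delta_\phi>0$.

(v) With $\mu$ as in Lemma 1,

$$
\beta>\max\Big\{\frac{6\mu^2(l_g^2+2l_\phi^2)}{\delta_\phi},\ \max_i\frac{6\mu^2l_g^2}{\delta_i-l_g}\Big\}.
$$

Write $\Delta w^k=w^k-w^{k-1}$, and likewise for each component, and put $s_k=\|\Delta w^k\|$. The gradient of the $y$-subproblem vanishes at $y^k$. By the multiplier update, this means that

$$
B^T\lambda^k=\nabla_yg(u^k)+\nabla\phi(y^k)-\nabla\phi(y^{k-1})\qquad(k\ge1). \tag{7}
$$

The first estimate bounds all future steps by quantities at the current iterate.

**Lemma 2.** *Let Assumption 1 hold, and let $w^*$ be a cluster point of $\{w^k\}$. Then $e_k:=L_\beta(w^k)-L_\beta(w^*)$ is finite, and there is $\varepsilon\in(0,1)$ such that*

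$$
T_k:=\varepsilon\sum_{j\ge k}s_j^2\le\max\{e_k,\,s_k^2\}\qquad(k\ge1). \tag{8}
$$

*Proof.* Let $j\ge2$. Since $\Delta\lambda^j=-\beta r(u^j)\in\operatorname{Im}B$, Lemma 1(iii) and (7) at $j$ and $j-1$ give

$$
\|\Delta\lambda^j\|^2\le3\mu^2\big(l_g^2\|\Delta u^j\|^2+l_\phi^2\|\Delta y^j\|^2+l_\phi^2\|\Delta y^{j-1}\|^2\big). \tag{9}
$$

In each subproblem of (5), compare the minimizer with the previous value of that block, and add the inequalities. The intermediate values of $Q$ cancel, and Lemma 1(i), (ii) give

$$
\begin{aligned}
&L_\beta(u^j,\lambda^{j-1})-L_\beta(w^{j-1})+\sum_i\frac{\delta_i}2\|\Delta x_i^j\|^2+\frac{\delta_\phi}2\|\Delta y^j\|^2\\
&\qquad\le g(x^j,y^{j-1})-g(u^{j-1})-\langle\nabla_xg(u^{j-1}),\Delta x^j\rangle\le\frac{l_g}2\|\Delta x^j\|^2.
\end{aligned} \tag{10}
$$

By the multiplier update, $L_\beta(u^j,\lambda^{j-1})=L_\beta(w^j)-\|\Delta\lambda^j\|^2/\beta$.

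The inequality in Assumption 1(v) is strict, so for some $\tau$ slightly larger than $1/\beta$,

$$
\sigma:=\min\Big\{\tau-\frac1\beta,\ \ \frac{\delta_\phi}2-3\tau\mu^2(l_g^2+2l_\phi^2),\ \ \min_i\frac{\delta_i-l_g}2-3\tau\mu^2l_g^2\Big\}>0.
$$

Add $\tau$ times (9) to (10). With $c=3\tau\mu^2l_\phi^2$, we obtain

$$
\sigma s_j^2\le L_\beta(w^{j-1})-L_\beta(w^j)+c\|\Delta y^{j-1}\|^2-c\|\Delta y^j\|^2.
$$

Sum over $k<j\le J$, and let $J\to\infty$ along indices with $w^J\to w^*$. By lower semicontinuity,

$$
L_\beta(w^*)+\sigma\sum_{j>k}s_j^2\le L_\beta(w^k)+cs_k^2.
$$

Hence $L_\beta(w^*)$ is finite and $\sigma\sum_{j\ge k}s_j^2\le e_k+(c+\sigma)s_k^2$. This gives (8) with $\varepsilon=\sigma/(1+c+\sigma)$. $\square$

The second estimate says that a paraboloid of fixed curvature touches $L_\beta$ from below at $w^k$, with slope $O(s_k)$.

**Lemma 3.** *Under Assumption 1, there are $C>0$ and vectors $v^k$ such that, for all $k\ge1$ and all $w$,*

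$$
L_\beta(w)\ge L_\beta(w^k)+\langle v^k,w-w^k\rangle-C\|w-w^k\|^2,\qquad\|v^k\|\le Cs_k. \tag{11}
$$

*In particular, $v^k\in\partial L_\beta(w^k)$.*

*Proof.* The gradients of $H:=g+Q$ and of all the $h_i^k$ have a common Lipschitz constant $l$, independent of $k$. The minimality of $x_i^k$ and Lemma 1(i) give

$$
\begin{aligned}
f_i(x_i)-f_i(x_i^k)&\ge h_i^k(x_i^k)-h_i^k(x_i)\ge-\langle\nabla h_i^k(x_i^k),x_i-x_i^k\rangle-\tfrac l2\|x_i-x_i^k\|^2,\\
H(w)-H(w^k)&\ge\langle\nabla H(w^k),w-w^k\rangle-\tfrac l2\|w-w^k\|^2.
\end{aligned}
$$

Adding these yields the first inequality in (11), for any $C\ge l$, with

$$
v^k=\nabla H(w^k)-\big(\nabla h_1^k(x_1^k),\dots,\nabla h_p^k(x_p^k),0,0\big).
$$

By (6), the $x_i$-component of $v^k$ is a sum of increments of the Lipschitz maps $\nabla_{x_i}g$, $\nabla_{x_i}Q$, and $\nabla\varphi_i$, each taken between points at distance at most $s_k$. By (7), the $y$-component is $\nabla\phi(y^{k-1})-\nabla\phi(y^k)-B^T\Delta\lambda^k$. The $\lambda$-component is $\Delta\lambda^k/\beta$. Thus $\|v^k\|\le Cs_k$ when $C$ is large enough. $\square$

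These two estimates imply convergence.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\{w^k\}$ has a cluster point $w^*$ at which $L_\beta$ has the KL property. Then $\sum_k\|w^{k+1}-w^k\|<\infty$, the sequence converges to $w^*$, and $w^*$ is a critical point.*

*Proof.* Take $\chi$, $\eta$, and $U$ from Definition 3, with $U$ an open ball of radius $\rho$ about $w^*$. If $w^k\in U$, then (11) at $w=w^*$ gives $e_k\le C\rho(s_k+\rho)$. By Lemma 2, $\{s_k\}$ is bounded. After shrinking $\rho$, we therefore have $e_k<\eta$ whenever $w^k\in U$.

Since $T_k\downarrow0$, we may restrict attention to indices with $T_k<\eta$. Put

$$
\psi(t)=C\chi(t)+2\sqrt t,\qquad R_k=\psi(T_k)/\varepsilon.
$$

Then $R_k\to0$, and $R_k\ge s_k$ because $T_k\ge\varepsilon s_k^2$. We claim that

$$
w^k\in U\quad\Longrightarrow\quad s_k\le R_k-R_{k+1}. \tag{12}
$$

We may assume $s_k>0$, so that $T_k>0$. By (8), either $T_k\le s_k^2$ or $T_k\le e_k$. In the first case, $s_k/\sqrt{T_k}\ge1$. In the second, $0<e_k<\eta$, and the monotonicity of $\chi'$ together with (4) gives $C\chi'(T_k)s_k\ge\chi'(e_k)\|v^k\|\ge1$. In both cases $\psi'(T_k)s_k\ge1$. By concavity,

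$$
R_k-R_{k+1}\ge\psi'(T_k)\,\frac{T_k-T_{k+1}}{\varepsilon}=\psi'(T_k)s_k^2\ge s_k,
$$

which proves (12).

Since $w^*$ is a cluster point and $R_k\to0$, the inequality $\|w^{k-1}-w^*\|+R_k<\rho$ holds for some $k=K$. Whenever it holds for $k$, we have $w^k\in U$ because $s_k\le R_k$, and then (12) shows that it holds for $k+1$. Hence (12) applies to every $k\ge K$, and

$$
\sum_{k\ge K}s_k\le R_K<\infty.
$$

The sequence therefore converges, and its limit is $w^*$.

Finally, let $k\to\infty$ in (11). Lower semicontinuity gives $L_\beta(w)\ge L_\beta(w^*)-C\|w-w^*\|^2$ for all $w$. Varying only $\lambda$ yields $r(u^*)=0$. Varying only $y$, and then only $x_i$, yields the other two conditions in (3). $\square$

The theorem of [1] is stated in terms of

$$
\widehat L(w,\hat y)=L_\beta(w)+\frac{3\mu^2l_\phi^2}{\beta}\|y-\hat y\|^2,\qquad\widehat w^k=(w^k,y^{k-1}).
$$

It remains only to translate its hypothesis.

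**Theorem 2** (strong convergence; [1, Theorem 2] for $p=2$). *Let Assumption 1 hold, let $\{w^k\}$ be bounded, and let $\widehat L$ have the KL property at every cluster point of $\{\widehat w^k\}$. Then*

(i) *$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty$;*

(ii) *$\{w^k\}$ converges to a critical point of the Lagrangian of (1).*

*Proof.* Let $w^*$ be a cluster point of $\{w^k\}$. Lemma 2 gives $s_k\to0$, so $(w^*,y^*)$ is a cluster point of $\{\widehat w^k\}$. We have $\widehat L(w,\hat y)\ge L_\beta(w)$, with equality when $\hat y=y$. By Definition 1, $v\in\hat\partial L_\beta(w)$ therefore implies $(v,0)\in\hat\partial\widehat L(w,y)$. Taking limits gives the same implication for $\partial$, so

$$
d(0,\partial L_\beta(w))\ge d(0,\partial\widehat L(w,y)).
$$

Restricting (4) for $\widehat L$ to the points with $\hat y=y$ now shows that $L_\beta$ has the KL property at $w^*$. Apply Theorem 1. $\square$

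*Remark 1.* Boundedness is not listed in the statement of [1, Theorem 2], but it is assumed there; see [1, Remark 3]. Theorem 1 replaces it by the existence of a cluster point, and this cannot be dropped. For example, take $p=2$, scalar variables, $f_1(x_1)=x_1$, $f_2=g=0$, $A_1=A_2=b=0$, $B=1$, and all kernels equal to $t^2/2$. Assumption 1 holds with $l_g=1/2$ and $\beta=14$, but $x_1^k=x_1^0-k$.

*Remark 2.* The steps of [1] correspond to ours as follows.

| Step in [1] | In this paper |
|---|---|
| Multiplier bound, descent, and square summability (Lemmas 4–6) | Lemma 2 |
| Two-step subgradient bound for $\widehat L$ (Lemma 7) | One-step bound for $L_\beta$ (Lemma 3) |
| Structure of the cluster set and convergence of values (Theorem 1) | Not needed; criticality follows from (11) at the limit |
| Uniformized KL property (Lemma 1, quoted there) | Not needed |
| Finite-termination case and recursion between step lengths, (57)–(70) | The telescoping inequality (12) |

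## 4. Conclusions

Under Assumption 1, the convergence theorem for LBADMM rests on the tail bound (8) and the quadratic lower bound (11). Given a cluster point at which $L_\beta$ has the KL property, they imply finite length and convergence to a critical point, with the parameter bounds of [1] unchanged. The finite-length argument uses nothing else about the algorithm. It therefore applies to any sequence that satisfies these two estimates for a function with the KL property at a cluster point.
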